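# Orthogonal Initialization Is Necessary for Training Very Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep linear network with orthogonal initial weights can be trained at a width that does not grow with its depth. We ask which other initializations have this property, and show that there are essentially none. Our main tool holds for every initialization and every width: $T$ steps of a descent method on an $L$-layer linear network trace a path of length $O(1+\log T/\sqrt L)$, for $T$ up to $e^L$. Defects of the initialization therefore persist for exponentially long. For i.i.d. layers of fixed width, we deduce that the rank learnable in subexponential time equals the multiplicity of the top Lyapunov exponent. If the layer distribution treats neurons symmetrically, then, apart from one degenerate family, either the layers are exactly scaled orthogonal matrices or every target of rank two takes time $e^{\Omega(L)}$, even with a perfectly calibrated output scale. Without any symmetry, the training time on a full-rank problem is polynomial, of order $e^{\Theta(\sqrt L)}$, or $e^{\Theta(L)}$. It is polynomial exactly when, in some basis, the layers are scalar multiples of block triangular matrices with orthogonal diagonal blocks.

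## 1 Introduction

Two principles guide the initialization of very deep networks. The first asks that signals neither vanish nor explode, and it can be met for any weight distribution by tuning a scale (Mishkin & Matas, 2016; Kogler et al., 2026). The second, *dynamical isometry*, asks that all singular values of the input-output Jacobian be comparable. It is usually met with orthogonal weights (Saxe et al., 2014; Pennington et al., 2017; Xiao et al., 2018).

Hu, Xiao & Pennington (2020) gave rigorous support to the second principle. They proved that orthogonally initialized deep linear networks train at a depth-independent width, while narrow Gaussian networks need exponential time. Their lower bound, however, concerns a normalization under which the initial output is exponentially small, so it exhibits a failure of the *first* principle. It leaves open whether a better scale, or a better distribution, would do as well as orthogonal weights. Once the output has the right size, the gradients are large, and gradient descent might repair a poorly conditioned Jacobian by itself.

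In this work we prove that it cannot, and we determine which i.i.d. initializations allow efficient training at fixed width.

1. **Every initialization persists (Theorem 4.1).** At any width, $T\le e^L$ descent steps move the typical layer by $O(1/\sqrt L+\log T/L)$. No overparameterization, balancedness or randomness is assumed.
2. **Only orthogonal layers get past rank one (Theorems 5.1 and 5.2).** The rank learnable in subexponential time is the multiplicity of the top Lyapunov exponent. Suppose the layer distribution is invariant under permutations and sign changes of neurons, and is not restricted to one incoming weight per neuron. Then this multiplicity is one unless the layers are scaled orthogonal.
3. **There are three classes of initializations (Theorems 6.1 and 6.2).** On full-rank problems, the training time is bounded above and below in terms of the condition number of the initial Jacobian. This gives a trichotomy for i.i.d. layers, with an algebraic description of the polynomial class.

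The usual way to show that weights stay near their initial values is to prove fast convergence. That route is closed here, because the trajectories of interest do not converge quickly. We use instead the fact that the matrices $(\nabla_{W_i}\ell)W_i^\top$ have the same nonzero eigenvalues in every layer. A Łojasiewicz-type inequality shows that wherever the outer layers alone fail to give a finite path length, these eigenvalues are large. All $L$ layers then contribute to the gradient, which shortens the path by a factor $\sqrt L$.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 proves the path length bound. Section 5 derives the necessity of orthogonality, and Section 6 gives the classification.

## 2 Related Work

**Deep linear networks.** Convergence rates are known for identity, balanced, zero-asymmetric, wide Gaussian and orthogonal initializations (Bartlett et al., 2018; Arora et al., 2019; Wu et al., 2019; Du & Hu, 2019; Hu et al., 2020). The lower bounds closest to ours are those of Shamir (2019) for width one and Hu et al. (2020) for Gaussian layers. Both rest on a region in which the output and the gradient nearly vanish. Ours cover general distributions, calibrated scales and adaptive step sizes. They do not contain the Gaussian theorem of Hu et al., which in its vanishing regime allows growing width and needs no descent condition.

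**Path lengths.** Bounding the length of a descent trajectory by a Łojasiewicz inequality is classical (Kurdyka, 1998; Absil et al., 2005; Gupta et al., 2019), as is splitting the trajectory at critical values (see Josz, 2023). For linear networks, this approach proves convergence at each fixed depth (Chitour et al., 2018; Bah et al., 2019; Nguegnang et al., 2021). We know of no earlier bound that is uniform in depth for arbitrary initializations.

**Orthogonality and random matrix products.** Daneshmand et al. (2020) and Haas et al. (2026) relate rank collapse at initialization to Lyapunov exponents. Kogler et al. (2026) propose scaling the weights so that the top exponent vanishes. Day et al. (2023) and Guillen & Gerken (2026) study finite-width statistics of nonlinear orthogonal networks. These works do not give lower bounds on training time. Our facts about random products come from Furstenberg (1963) and Gol'dsheid & Margulis (1989), through standard reductions (Benoist & Quint, 2016). The groups in our polynomial class are, up to scalars, the distal groups of Conze & Guivarc'h (1974).

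## 3 Preliminaries

### 3.1 Notation

For a matrix $A$, we write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values, extended by zeros. For square $A$, $\kappa(A)$ is the condition number and $\operatorname{spr}(A)$ the spectral radius. The quantity $\|\wedge^kA\|=\sigma_1(A)\cdots\sigma_k(A)$ is submultiplicative. We abbreviate $A_{j:i}=A_j\cdots A_i$, with empty products equal to $I$. Tuples of matrices carry the Euclidean norm.

Constants $C,c>0$ may depend on the data and on the constant $\tau$ below. In Sections 5 and 6 they may also depend on the width, the layer distribution and the stated norm bounds. They never depend on the depth, the output scale or the number of steps. "With high probability" means with probability tending to one as $L\to\infty$.

### 3.2 Problem Setup

Fix data $X\in\mathbb R^{d_x\times n}$ and $Y\in\mathbb R^{d_y\times n}$. For weights $\theta=(W_1,\dots,W_L)$ and an output scale $\alpha>0$, the loss is
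$$\ell(\theta)=\tfrac12\|\alpha W_{L:1}X-Y\|_F^2 .$$
Let $r=\operatorname{rank}X$, and write $X=\tilde XU^\top$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns. Put
$$\Phi=YU,\qquad Z=\alpha W_{L:1}\tilde X,\qquad E=Z-\Phi,\qquad F(Z)=\tfrac12\|E\|_F^2 .$$
Then $\ell=F(Z)+\ell^*$, where $\ell^*$ is the least squares optimum. We assume $\Phi\ne0$ and call $\operatorname{rank}\Phi$ the *rank of the target*. The gradient is
$$\nabla_{W_i}\ell=\alpha W_{L:i+1}^\top E\,(W_{i-1:1}\tilde X)^\top. \tag{1}$$

Fix $\tau\in(0,1/5]$. A sequence $\theta(0),\dots,\theta(T)$, with $T\ge1$ and step lengths $s_t=\|\theta(t+1)-\theta(t)\|$, is a *descent sequence* if
$$\ell(t)-\ell(t+1)\ \ge\ \tau\,s_t\max\{\|\nabla\ell(t)\|,\ s_t\}\qquad(0\le t<T). \tag{2}$$

For gradient descent with step sizes $\eta_t\le1$, this is Armijo's condition $\ell(t)-\ell(t+1)\ge\tau\eta_t\|\nabla\ell(t)\|^2$. It covers constant, scheduled or clipped steps below the inverse local smoothness, as well as backtracking line search. The cap $\eta_t\le1$ is mild. At a point with $Z=\Phi$, the curvature in the direction $\theta$ is $L^2\|\Phi\|_F^2/\|\theta\|^2$, so at fixed width and with bounded layers the stable step sizes are $O(1/L)$.

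## 4 Persistence of Arbitrary Initializations

In this section the hidden widths are arbitrary and nothing is random.

**Theorem 4.1.** *There is a constant $C=C(X,Y,\tau)$ with the following property. Let $L\ge2$, $\alpha>0$ and $R\ge1$, and suppose that*
$$\|W_1(0)\|\le R,\qquad \|W_L(0)\|\le R,\qquad \frac1L\sum_{i=1}^L\|W_i(0)\|^2\le R^2 .$$
*Then every descent sequence satisfies*
$$\sum_{t<T}s_t\ \le\ CR\Big(1+\frac{\Lambda}{\sqrt L}\Big)e^{C\Lambda/L},\qquad\text{where }\Lambda=\log(2T)+\log(1+\ell(0)).$$

Changing a constant fraction of the layers by a constant amount requires a path of length $\Omega(\sqrt L)$. By Theorem 4.1 this takes $e^{\Omega(L)}$ steps, unless the initial loss is itself exponentially large.

The term $\Lambda/\sqrt L$ has the right order. Take width one, $X=Y=\alpha=1$, all $W_i(0)=1-\epsilon$, and step size $c/L$. The output reaches $1/2$ after $e^{\Theta(\epsilon L)}$ steps, along a path of length $\Theta(\epsilon\sqrt L)$.

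### 4.1 Proof of Theorem 4.1

We bound the gradient from below by two functions of the output alone:
$$g(Z)=\big(\|EZ^\top\|_F^2+\|Z^\top E\|_F^2\big)^{1/2},\qquad \rho(Z)=\operatorname{spr}(EZ^\top).$$

**Lemma 4.2.** *At every $\theta$,*
$$g(Z)\le C\max\{\|W_1\|,\|W_L\|\}\,\|\nabla\ell\|,\qquad L\rho(Z)\le\Big(\sum_i\|W_i\|^2\Big)^{1/2}\|\nabla\ell\| .$$

*Proof.* By (1), $(\nabla_{W_L}\ell)W_L^\top=EZ^\top$ and $\tilde X^\top W_1^\top\nabla_{W_1}\ell=Z^\top E\tilde X^\top$. Since $\tilde X$ has full column rank, the first bound follows.

For each $i$,
$$(\nabla_{W_i}\ell)W_i^\top=W_{L:i+1}^\top\cdot\alpha E(W_{i:1}\tilde X)^\top .$$
Multiplying these two factors in the opposite order gives $EZ^\top$, so the two products have the same nonzero eigenvalues. Hence $\rho(Z)\le\|\nabla_{W_i}\ell\|_F\|W_i\|$. Sum over $i$ and apply Cauchy–Schwarz. ∎

Let $d=\max\{d_y,r\}$ and $K=1+\|\Phi\|_F^2$. Define
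$$\mathcal V=\Big\{\tfrac12\sum_{j\in I}\sigma_j(\Phi)^2:\ I\subseteq\{1,\dots,d\}\Big\},\qquad \delta(x)=\operatorname{dist}(x,\mathcal V).$$
These are the familiar critical values of Baldi & Hornik (1989). If $g(Z)=0$, then $Z$ and $E$ have orthogonal row spaces and orthogonal column spaces. The nonzero singular values of $\Phi=Z-E$ are then those of $Z$ together with those of $E$. Thus
$$g(Z)=0\ \Longrightarrow\ F(Z)\in\mathcal V. \tag{3}$$

The next lemma is the key step. It does not involve the network, which is why our constants are independent of depth and width.

**Lemma 4.3.** *There are $C>0$ and $\beta\in(0,1)$, depending only on $\Phi$, such that for every $Z$:*

*(a) if $F(Z)>K$, then $F(Z)\le2d\,\rho(Z)$;*

*(b) if $F(Z)\le K$, then $\delta(F(Z))\le2d\,\rho(Z)$ or $\delta(F(Z))^\beta\le C\,g(Z)$.*

*Proof.* For (a), convexity gives $d\rho(Z)\ge\operatorname{tr}(EZ^\top)\ge F(Z)-F(0)\ge F(Z)/2$.

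For (b), pad $Z$ and $\Phi$ with zeros so that both are $d\times d$. This changes none of $F,g,\rho$. Write $\delta$ for $\delta(F(Z))$ and consider the bounded semialgebraic set
$$S=\{Z\in\mathbb R^{d\times d}:\ F(Z)\le K,\ \delta>2d\,\rho(Z)\}.$$
By (3), $g>0$ on $S$. We claim that $\delta/g\to0$ as $g\to0$ within $S$.

Suppose not. Then for some $\epsilon>0$, the closure of $S_\epsilon=S\cap\{\delta\ge\epsilon g\}$ contains a point $Z_0$ with $g(Z_0)=0$. By the curve selection lemma (Bochnak et al., 1998, Proposition 8.1.13), there is a real analytic curve $Z(u)$ with $Z(0)=Z_0$ and $Z(u)\in S_\epsilon$ for small $u>0$. Along it, $g=\Theta(u^q)$ for an integer $q\ge1$.

Germs of analytic functions at $0$ form a discrete valuation ring. So $Z(u)$ has a Smith normal form
$$Z(u)=P(u)\Sigma(u)Q(u),\qquad \Sigma(u)=\operatorname{diag}(u^{a_1},\dots,u^{a_d}).$$
Here $P$ and $Q$ are analytic and invertible at $0$. The exponents $a_1\le\dots\le a_d$ lie in $\{0,1,\dots,\infty\}$, with $u^\infty=0$. Put $\tilde E=P^\top EQ^\top$. Then
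$$\tilde E\Sigma=P^\top(EZ^\top)P^{-\top}=O(u^q),\qquad \Sigma\tilde E=Q^{-\top}(Z^\top E)Q^\top=O(u^q).$$

Let $\Omega=\lim_{u\to0}u^{-q}\tilde E\Sigma$. This matrix has three properties.

- Since $\tilde E\Sigma$ is similar to $EZ^\top$ and the spectral radius is continuous, $\rho(Z(u))=(\operatorname{spr}\Omega+o(1))u^q$.
- If $a_j>a_i$, then $(\tilde E\Sigma)_{ij}=u^{a_j-a_i}(\Sigma\tilde E)_{ij}=O(u^{q+1})$, so $\Omega_{ij}=0$. Thus $\Omega$ is block triangular, with one diagonal block $\Omega_a$ for each value $a$ of the exponents. In particular, $\sum_a|\operatorname{tr}\Omega_a|\le d\operatorname{spr}\Omega$.
- Since $\tilde E$ is bounded, $\Omega_a=0$ for $a>q$.

Differentiating along the curve,
$$\frac{d}{du}F(Z(u))=\langle EZ^\top,P'P^{-1}\rangle+\langle Z^\top E,Q^{-1}Q'\rangle+\langle\tilde E,\Sigma'\rangle=u^{q-1}\sum_{a\le q}a\operatorname{tr}\Omega_a+O(u^q).$$
By (3), $F(Z_0)\in\mathcal V$. Integrating from $0$ therefore gives
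$$\delta\le d\operatorname{spr}(\Omega)\,u^q+O(u^{q+1})=d\,\rho(Z(u))+o(g)\le\delta/2+o(g).$$
This contradicts $\delta\ge\epsilon g$ and proves the claim.

Now consider $s\mapsto\sup\{\delta/g:Z\in S,\ g\le s\}$, with $\sup\emptyset=0$. This function is semialgebraic and tends to $0$ as $s\downarrow0$. By its Puiseux expansion, it is at most $Cs^\gamma$ on some interval $(0,s_0]$, with $\gamma>0$. Hence $\delta\le Cg^{1+\gamma}$ on $S\cap\{g\le s_0\}$. Since $\delta\le K$, the same holds on all of $S$ with a larger $C$. Take $\beta=1/(1+\gamma)$. ∎

*Proof of Theorem 4.1.* Let $F_t,g_t,\rho_t$ be the values at $Z(t)$. Put
$$\delta_t=\delta(F_t),\qquad \Delta_t=F_t-F_{t+1},\qquad I_t=[F_{t+1},F_t],\qquad D_t=\sum_{u<t}s_u .$$
The intervals $I_t$ have disjoint interiors. At time $t$ the outer layers have norm at most $R+D_t$, and $(\sum_i\|W_i(t)\|^2)^{1/2}\le R\sqrt L+D_t$. So (2) and Lemma 4.2 give
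$$s_t\le\sqrt{\Delta_t/\tau},\qquad s_tg_t\le C\Delta_t(R+D_t),\qquad s_t\rho_t\le C\Delta_t\frac{R\sqrt L+D_t}{L}. \tag{4}$$

We will find $a_t,b_t,c_t\ge0$ such that
$$s_t\le a_t+b_t(R+D_t)+c_t\frac{R\sqrt L+D_t}{L},\qquad \sum_t(a_t+b_t)\le C,\qquad \sum_tc_t\le C\Lambda. \tag{5}$$
Assign each step to the first case below that applies. Coefficients not mentioned are zero.

*Case 1: $F_t>K$.* By Lemma 4.3(a) and (4), we may take $c_t=C\Delta_t/(1+F_t)$. These terms sum to at most $C\int_0^{F_0}dx/(1+x)\le C\Lambda$.

*Case 2: $\Delta_t\le T^{-2}$.* Take $a_t=\sqrt{\Delta_t/\tau}$. These terms sum to at most $\tau^{-1/2}$.

*Case 3: $\Delta_t>\delta_t/2$.* Again take $a_t=\sqrt{\Delta_t/\tau}$. On $I_t$ we have $\delta(x)\le\delta_t+\Delta_t\le3\Delta_t$, so $a_t\le C\int_{I_t}\delta(x)^{-1/2}dx$. These terms sum to at most $C\int_0^K\delta(x)^{-1/2}dx$, which is finite because $\mathcal V$ is finite.

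*Case 4: $T^{-2}<\Delta_t\le\delta_t/2$.* By Lemma 4.3(b) and (4), we may take $b_t=C\Delta_t/\delta_t^\beta$ and $c_t=C\Delta_t/\delta_t$. On $I_t$ we have $T^{-2}<\delta(x)\le3\delta_t/2$. Summing over these steps,
$$\sum b_t\le C\int_0^K\frac{dx}{\delta(x)^\beta}\le C,\qquad \sum c_t\le C\int_0^K\frac{\mathbf 1\{\delta(x)>T^{-2}\}}{\delta(x)}\,dx\le C\log(2T).$$

This proves (5), which gives
$$D_{t+1}\le(1+b_t+c_t/L)D_t+a_t+Rb_t+Rc_t/\sqrt L .$$
Iterating from $D_0=0$ yields $D_T\le CR(1+\Lambda/\sqrt L)\exp(C+C\Lambda/L)$. ∎

## 5 Exponential Curse of Non-Orthogonal Initialization

From now on all hidden widths equal a fixed $m$, which may be arbitrarily large. Let $N=L-2$. Denote the initial square layers by $A_i=W_{i+1}(0)$ for $1\le i\le N$, and their product by $J=A_{N:1}$.

**Assumption 5.1.** The matrices $A_1,A_2,\dots$ are i.i.d. with a law $\mu$ on $GL_m(\mathbb R)$ satisfying $\mathbb E\|A\|^2<\infty$ and $\mathbb E\log^+\|A^{-1}\|<\infty$.

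By Furstenberg & Kesten (1960), applied to exterior powers, the *Lyapunov exponents*
$$\lambda_j=\lim_{N\to\infty}\frac1N\log\sigma_j(A_{N:1})$$
exist almost surely and are constant. Moreover, $\frac1N\mathbb E\log\|\wedge^kA_{N:1}\|\to\lambda_1+\dots+\lambda_k$. Let $p$ be the number of exponents equal to $\lambda_1$.

To isolate the effect of $\mu$, we let everything else be tuned. Fix a constant $R_0\ge1$.

- A *run* consists of a scale $\alpha$, outer layers $W_1(0),W_L(0)$ of norm at most $R_0$, and a descent sequence starting there. All of these may depend on the data and on the $A_i$.
- A run is *plain* if it is gradient descent with a constant step size from $W_L(0)=0$ and $W_1(0)=\Xi/\|\Xi\|$. Here $\Xi$ is a standard Gaussian matrix, drawn once and independently of the $A_i$. The scale and the step size remain free.
- The *cost* of a plain run is its number of steps $T$. The cost of any other run is $\max\{T,\alpha\|J\|\}$.

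A calibrated network has $\alpha\|J\|=\Theta(1)$. The charge on $\alpha\|J\|$ plays the role of the non-explosion assumption of Hu et al. (2020). Some such charge is needed, since with a large enough $\alpha$, data-dependent outer layers could fit the data before training begins. Our lower bounds hold for all runs, and our upper bounds are attained by plain runs.

**Theorem 5.1.** *Under Assumption 5.1 there is $c>0$ such that the following hold with high probability.*

*(a) Every run of cost at most $e^{cL}$ satisfies, for all $t\le T$,*
$$\sigma_{p+1}(Z(t))\le e^{-cL}\qquad\text{and}\qquad \ell(t)-\ell^*\ge\tfrac12\sum_{j>p}\sigma_j(\Phi)^2-o(1).$$

*(b) If $r\le p$, then for any fixed $\epsilon>0$ some plain run reaches $\ell-\ell^*\le\epsilon$ in $e^{o(L)}$ steps.*

Thus a problem whose inputs and target both have rank $k$ can be solved at subexponential cost if and only if $k\le p$.

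Call $\mu$ *neuron-symmetric* if $\Pi A$ has the same law as $A$ for every signed permutation matrix $\Pi$. Examples are i.i.d. symmetric entries and all rotation-invariant laws. Call $\mu$ *monomial* if almost surely each row of $A$ has only one nonzero entry. This degenerate case is treated in Section 6.

**Theorem 5.2.** *Let $m\ge3$, and let $\mu$ satisfy Assumption 5.1, be neuron-symmetric, and not be monomial. Then exactly one of the following holds.*

*(a) $A$ is almost surely a scalar multiple of an orthogonal matrix. If $r\le m$, then with probability at least $0.99$ some plain run converges linearly, at a rate independent of $L$.*

*(b) $p=1$. With high probability, no run of cost at most $e^{cL}$ improves on the best rank-one predictor by more than $o(1)$.*

Alternative (b) includes Gaussian, uniform and truncated normal entries of every variance. It also includes a Haar orthogonal matrix plus any fixed positive amount of Gaussian noise.

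### 5.1 Proof of Theorem 5.1

We first record what Theorem 4.1 says about runs.

**Lemma 5.3.** *Let $A_1,\dots,A_N$ be any invertible matrices with $\frac1N\sum_i\|A_i\|^2\le R^2$, for a constant $R$. With high probability over $\Xi$, for every $B\le e^L$, every run of cost at most $B$ satisfies*
$$\|\theta(t)-\theta(0)\|\le C\Big(1+\frac{\log B}{\sqrt L}\Big),\qquad \alpha\|W_L(t)\|\|W_1(t)\|\le\frac{CL^2B}{\|J\|}\qquad(t\le T).$$

*Proof.* Both kinds of run have $\ell(0)\le CB^2$, so Theorem 4.1 gives the first bound. In particular, the outer layers have norm at most $C\sqrt L$. This gives the second bound when $\alpha\|J\|\le B$.

Now take a plain run with step size $\eta$, and put $H=\alpha JW_1(0)\tilde X$. Only $W_L$ moves in the first step, so $Z(1)=\eta\Phi H^\top H$. The loss does not increase, so $\|Z(1)\|_F\le2\|\Phi\|_F$ and
$$\eta\|H\Phi^\top\|_F^2=\langle Z(1),\Phi\rangle\le2\|\Phi\|_F^2 .$$

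Let $v$ be a top right singular vector of $J$, and put $\omega=\|v^\top W_1(0)\tilde X\Phi^\top\|$. Then $\|H\Phi^\top\|_F\ge\alpha\|J\|\omega$. The variable $\omega$ is almost surely positive, and by rotation invariance its law does not depend on $J$. So $\omega\ge1/L$ with high probability, and then $\sqrt\eta\,\alpha\|J\|\le CL$.

By (2), $\sum_ts_t^2\le\eta\,\ell(0)/\tau\le C\eta$. Hence $\|W_L(t)\|\le C\sqrt{\eta T}$, and $\alpha\|J\|\|W_L(t)\|\le CL\sqrt B$. ∎

The next lemma is a version of the classical upper semicontinuity of Lyapunov exponents, for perturbations that are small only on average.

**Lemma 5.4.** *For every $k\le m$ and $\epsilon>0$ there is $M$ such that, almost surely, for all large $N$ and all matrices $A_1',\dots,A_N'$,*
$$\log\|\wedge^kA'_{N:1}\|\le(\lambda_1+\dots+\lambda_k+\epsilon)N+M\sum_i\|A_i'-A_i\|_F^2 .$$

*Proof.* Choose $b$ with $\mathbb E\log\|\wedge^kA_{b:1}\|<b(\lambda_1+\dots+\lambda_k+\epsilon)$. For $M\ge1$ define
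$$\phi_M(A_1,\dots,A_b)=\sup_{A_1',\dots,A_b'}\Big\{\log\|\wedge^kA'_{b:1}\|-M\sum_{i\le b}\|A_i'-A_i\|_F^2\Big\}.$$
For any $A$ and $A'$,
$$\log\|\wedge^kA'\|\le k\log(1+\|A\|)+k\|A'-A\|_F\le k\log(1+\|A\|)+\tfrac{k^2}{4}+\|A'-A\|_F^2. \tag{6}$$
So $\phi_1$ has an integrable upper bound.

Perturbations of total norm at least $s$ contribute at most $\phi_1-(M-1)s^2$ to the supremum. By continuity, $\phi_M$ therefore decreases to $\log\|\wedge^kA_{b:1}\|$ as $M\to\infty$. By monotone convergence we can fix $M$ with $\mathbb E\phi_M<b(\lambda_1+\dots+\lambda_k+\epsilon)$.

Cut the $N$ layers into blocks of length $b$, and use (6) on the fewer than $b$ layers left over. By submultiplicativity, $\log\|\wedge^kA'_{N:1}\|-M\sum_i\|A_i'-A_i\|_F^2$ is at most the sum of $\phi_M$ over the blocks, plus a remainder that is almost surely $o(N)$. This bound does not involve the $A_i'$, and the strong law of large numbers finishes the proof. ∎

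For the upper bound we use a routine lazy training estimate, in the manner of Chizat et al. (2019), with the zero output layer of Wu et al. (2019). Its proof is in Appendix A.

**Lemma 5.5.** *Let $J$ be invertible and $r\le m$. There is a random variable $\omega\in(0,1]$, whose law depends only on $m$ and $X$, with the following property. For all large enough $\alpha$, the step size $\eta=(2\alpha\|J\|\|X\|)^{-2}$ gives a plain run with*
$$\ell(t)-\ell^*\le\Big(1-\frac{\omega^2\sigma_r(J)^2}{32\,\sigma_1(J)^2}\Big)^t\cdot\tfrac12\|\Phi\|_F^2\qquad\text{for all }t.$$

*Proof of Theorem 5.1.* If $r\le p$, then $\sigma_1(J)/\sigma_r(J)=e^{o(L)}$. So (b) follows from Lemma 5.5.

For (a), the bound on $\sigma_{p+1}$ is trivial when $p=m$. Otherwise let $k=p+1$ and $\gamma=\lambda_1-\lambda_k>0$, so that $\lambda_1+\dots+\lambda_k=k\lambda_1-\gamma$. Take $M$ from Lemma 5.4 with $\epsilon=\gamma/4$. By the law of large numbers, Lemma 5.3 applies with a constant $R$. We use it with $B=e^{cL}$ and $c\le1$. Since $\log\|J\|=\lambda_1L+o(L)$,
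$$\begin{aligned}
k\log\sigma_k(Z(t))&\le k\log\big(\alpha\|W_L(t)\|\|W_1(t)\|\|X\|\big)+\log\|\wedge^kW_{L-1:2}(t)\|\\
&\le k(c-\lambda_1)L+\big(k\lambda_1-\tfrac34\gamma\big)L+CMc^2L+o(L).
\end{aligned}$$
Here $C$ and $M$ do not depend on $c$. Choose $c$ with $2kc+CMc^2\le\gamma/2$. The right side is then at most $-kcL$ for large $L$.

The bound on the loss follows from Mirsky's inequality $\|Z-\Phi\|_F^2\ge\sum_j(\sigma_j(Z)-\sigma_j(\Phi))^2$. ∎

### 5.2 Proof of Theorem 5.2

Put $\hat A=A/|\det A|^{1/m}$. This shifts all Lyapunov exponents by the same amount. Let $\mathcal G$ be the Zariski closure in $GL_m(\mathbb R)$ of the semigroup generated by the support of the law of $\hat A$. It is a real algebraic group (Benoist & Quint, 2016, Chapter 6), and hence a Lie group with finitely many components. We use the following theorem of Gol'dsheid & Margulis (1989): *under our moment assumptions, if $\mathcal G\supseteq SL_m(\mathbb R)$, then the Lyapunov exponents are distinct.*

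By symmetry, $\mathcal G$ contains every signed permutation $\Pi=(\Pi\hat A)\hat A^{-1}$. Its Lie algebra $\mathfrak g\subseteq\mathfrak{sl}_m$ is therefore invariant under conjugation by these matrices. Write
$$\mathfrak{sl}_m=\mathfrak d\oplus\mathfrak s\oplus\mathfrak a,$$
where the summands are the traceless diagonal matrices, the symmetric matrices with zero diagonal, and the antisymmetric matrices. Let $e_{ij}$ denote the matrix units.

Invariance under sign changes splits $\mathfrak g$ into its intersections with $\mathfrak d$ and with the planes $\operatorname{span}(e_{ij},e_{ji})$. The transposition of $i$ and $j$ splits each of the latter into symmetric and antisymmetric parts. Permutations act transitively on pairs and irreducibly on $\mathfrak d$. Hence $\mathfrak g$ is a sum of some of $\mathfrak d,\mathfrak s,\mathfrak a$. The identities
$$\begin{aligned}
[e_{12}+e_{21},\,e_{23}+e_{32}]&=e_{13}-e_{31},\\
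[e_{12}-e_{21},\,e_{12}+e_{21}]&=2(e_{11}-e_{22}),\\
[e_{11}-e_{22},\,e_{12}-e_{21}]&=2(e_{12}+e_{21})
\end{aligned}$$
leave only the following possibilities.

- **$\mathfrak g=0$ or $\mathfrak g=\mathfrak a$.** Then $\mathcal G$ is compact, so it preserves an inner product. This inner product is invariant under signed permutations, so it is a multiple of the standard one. Thus $\hat A$ is orthogonal and $\kappa(J)=1$. Lemma 5.5 gives (a).
- **$\mathfrak g=\mathfrak d$.** Then $\mathcal G$ normalizes $\mathfrak d$, so it permutes the common eigenlines of $\mathfrak d$, which are the coordinate axes. Thus $\mu$ is monomial, which was excluded.
- **$\mathfrak g=\mathfrak{sl}_m$.** Then $\mathcal G\supseteq SL_m(\mathbb R)$, so $p=1$. Theorem 5.1(a) gives (b).

The alternatives exclude each other because $p=m$ in (a). ∎

## 6 Three Classes of Initializations

We now drop all symmetry and consider a full-rank problem, meaning $r=\operatorname{rank}\Phi=m$. Fix $0<\epsilon\le\sigma_m(\Phi)^2/8$, and say that a run *succeeds* if $\ell(T)-\ell^*\le\epsilon$.

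Our first result shows that a well-conditioned initial Jacobian is necessary as well as sufficient. It needs no independence between layers.

**Theorem 6.1.** *Let $A_1,\dots,A_N$ be any invertible matrices with $\frac1N\sum_i(\|A_i\|^2+\|A_i^{-1}\|^2)\le R^2$, for a constant $R$. With high probability over $\Xi$, every successful run has a cost $B$ with*
$$\log B\ge\min\{L,\ c\log\kappa(J)-\sqrt L\}.$$
*Conversely, for any invertible $A_i$, some plain run succeeds within $C\kappa(J)^2/\omega^2$ steps, with $\omega$ as in Lemma 5.5.*

Call $\mu$ *block-orthogonal* if there are a basis of $\mathbb R^m$ and block sizes in which every matrix in its support has the form
$$s\begin{pmatrix}O_1&*&*\\&\ddots&*\\0&&O_k\end{pmatrix},\qquad s>0,\quad O_1,\dots,O_k\text{ orthogonal}.$$

**Theorem 6.2.** *Let $\mu$ satisfy Assumption 5.1. If $p=m$, assume also that $\mathbb E\|A^{-1}\|^2<\infty$. Then exactly one of the following holds.*

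*(I) $\mu$ is block-orthogonal. With high probability, some plain run succeeds within $L^C$ steps.*

*(II) $\mu$ is not block-orthogonal and $p=m$. For every $a>0$,*
$$\liminf_{L\to\infty}\ \Pr\big[\text{every successful run costs at least }e^{a\sqrt L}\big]>0 .$$
*For every $\xi>0$ there is $C_\xi$ such that, for large $L$, with probability at least $1-\xi$ some plain run succeeds within $e^{C_\xi\sqrt L}$ steps.*

*(III) $p<m$. With high probability, every successful run costs at least $e^{cL}$, and some plain run succeeds within $e^{CL}$ steps.*

*In particular, polynomial cost suffices with high probability if and only if $\mu$ is block-orthogonal.*

If the support of $\mu$ has no common invariant subspace other than $0$ and $\mathbb R^m$, there can be only one block. Class (I) then consists of scaled orthogonal layers in some basis. If $\mu$ is neuron-symmetric, then $\mathcal G$ contains the signed permutations, which act irreducibly and preserve only multiples of the standard inner product. So among all neuron-symmetric laws covered by the theorem, monomial ones included, *polynomial cost is equivalent to scaled orthogonality*.

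### 6.1 Proofs of Theorems 6.1 and 6.2

*Proof of Theorem 6.1.* The upper bound is Lemma 5.5. For the lower bound, take a successful run of cost $B\le e^L$ and write $A_i'=W_{i+1}(T)$. We have
$$|\det A_i'|\le|\det A_i|\,\big(1+\|A_i^{-1}\|\|A_i'-A_i\|\big)^m .$$
By Cauchy–Schwarz and Lemma 5.3,
$$\log\frac{|\det A'_{N:1}|}{|\det J|}\le mR\sqrt L\,\|\theta(T)-\theta(0)\|\le C(\sqrt L+\log B).$$
Success implies $\sigma_m(Z(T))\ge\sigma_m(\Phi)/2$. Using Lemma 5.3 again, and $|\det J|\le\|J\|^m/\kappa(J)$, we get
$$\Big(\frac{\sigma_m(\Phi)}2\Big)^m\le\|\wedge^mZ(T)\|\le\Big(\frac{CL^2B}{\|J\|}\Big)^m|\det A'_{N:1}|\le\frac{(CL^2B)^m\,e^{C(\sqrt L+\log B)}}{\kappa(J)} .$$
Hence $\log\kappa(J)\le C(\sqrt L+\log B)$. ∎

It remains to determine how $\kappa(J)$ grows. The following lemma is deduced from Furstenberg's theorem in Appendix B.

**Lemma 6.3.** *Let $\mu$ be as in Theorem 6.2.*

*(a) If $\mu$ is block-orthogonal, then $p=m$, and $\kappa(J)\le L^C$ with high probability.*

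*(b) If $p=m$ and $\mu$ is not block-orthogonal, then the variables $\log\kappa(J)/\sqrt L$ are tight, and $\liminf_L\Pr[\log\kappa(J)\ge a\sqrt L]>0$ for every $a$.*

*Proof of Theorem 6.2.* The three cases are exhaustive, and they are disjoint by Lemma 6.3(a). In cases (I) and (II), the hypothesis of Theorem 6.1 holds with high probability by the law of large numbers. The claims then follow from Lemma 6.3.

In case (III), the lower bound is Theorem 5.1(a). The upper bound follows from Lemma 5.5 and $\log\kappa(J)=(\lambda_1-\lambda_m)L+o(L)$. ∎

## 7 Conclusion

In subexponential time, a descent method changes the typical layer of a very deep linear network by a vanishing amount, whatever the width or the starting point. Directions that the initialization suppresses exponentially therefore stay suppressed, and tuning the scale does not help. At fixed width, this leaves orthogonality, up to scalars, a change of basis and triangular terms, as the only way for i.i.d. layers to solve full-rank problems in polynomial time.

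Our results are asymptotic in depth, and their data-dependent constants are not explicit. They concern linear networks and methods satisfying (2). They do not address training beyond the edge of stability, stochastic gradients, or optimizers that violate (2) by rescaling small gradient components.

## A Proofs for Section 5

*Proof of Lemma 5.5.* Let $Q\in\mathbb R^{m\times r}$ contain the top $r$ right singular vectors of $J$, and put $\omega=\sigma_r(Q^\top W_1(0)\tilde X)/\|X\|$. Almost surely $\omega\in(0,1]$, and by rotation invariance its law does not depend on $J$. Let $\sigma=\omega\,\sigma_r(J)/\sigma_1(J)$ and $q=\sigma^2/16$.

Write $w=(W_1,\dots,W_{L-1})$ and
$$H(w)=\frac{W_{L-1:1}\tilde X}{2\|J\|\|X\|},\qquad V=2\alpha\|J\|\|X\|\,W_L .$$
Then $Z=VH$, and the update of the last layer is $V_{t+1}=V_t-E_tH_t^\top$. The $r$ singular values of $H_0$ lie in $[\sigma/2,1/2]$.

The polynomial map $H$ does not depend on $\alpha$. Let $P\ge1$ be a Lipschitz constant for it on the unit ball around $w_0$. On the ball $\mathcal B$ of radius $r_0=\sigma/(4P)$ around $w_0$, the singular values of $H$ lie in $[\sqrt q,1]$. Put $v=4\|\Phi\|_F/q$, and take $\alpha$ so large that
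$$\eta\le1,\qquad \eta Pv^2\le r_0,\qquad \eta P^2v^2\le q/6 .$$

We show by induction that $w_t\in\mathcal B$ and $\|E_t\|_F^2\le(1-q/2)^t\|\Phi\|_F^2$. Both hold at $t=0$. Suppose they hold up to time $t$. Then $\sum_{u\le t}\|E_u\|_F\le v$, so $\|V_u\|\le v$ for $u\le t+1$. Hence $\|\nabla_w\ell(u)\|\le Pv\|E_u\|_F$ for $u\le t$, and $\|w_{t+1}-w_0\|\le\eta Pv^2\le r_0$.

Next,
$$E_{t+1}=E_t(I-H_t^\top H_t)+V_{t+1}(H_{t+1}-H_t).$$
The first term has squared Frobenius norm at most $\|E_t\|_F^2-\|E_tH_t^\top\|_F^2$. The second has norm at most $\eta P^2v^2\|E_t\|_F\le\frac q6\|E_t\|_F$. Since $\|E_tH_t^\top\|_F^2\ge q\|E_t\|_F^2$,
$$\|E_{t+1}\|_F^2\le\big(1+\tfrac q2\big)\|E_t\|_F^2-\|E_tH_t^\top\|_F^2\le\|E_t\|_F^2-\tfrac12\|E_tH_t^\top\|_F^2\le\big(1-\tfrac q2\big)\|E_t\|_F^2 .$$
This closes the induction and gives the stated rate.

Finally, $\ell(t)-\ell(t+1)\ge\frac14\|E_tH_t^\top\|_F^2$, while
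$$\eta\|\nabla\ell(t)\|^2=\|E_tH_t^\top\|_F^2+\eta\|\nabla_w\ell(t)\|^2\le\tfrac76\|E_tH_t^\top\|_F^2 .$$
So (2) holds with constant $3/14\ge\tau$. ∎

## B Proofs for Section 6

We use Furstenberg's theorem in the following form (Furstenberg, 1963, Theorem 8.6, applied after normalizing determinants).

*Let $\nu$ be a law on $GL(V)$ with $\int\log\max\{\|h\|,\|h^{-1}\|\}\,d\nu<\infty$. Suppose its support preserves no finite union of proper nonzero subspaces, and all its Lyapunov exponents are equal. Then $V$ has an inner product for which every element of the support is a scalar multiple of an isometry.*

*Proof of Lemma 6.3.* Let $\hat A_i$ and $\mathcal G$ be as in Section 5.2, and let $\hat J=\hat A_{N:1}$. Since these matrices have determinant $\pm1$,
$$1\le\|\hat A_i^{\pm1}\|\le\kappa(A_i),\qquad \|\hat J\|\le\kappa(J)\le\|\hat J\|^m. \tag{7}$$

*Step 1: triangular products.* Suppose $h_1,\dots,h_k$ have determinant $\pm1$ and are block upper triangular in a fixed basis. Suppose the $a$-th diagonal block of $h_j$ is $e^{\chi_a(h_j)}$ times an orthogonal matrix, and put $S^a_j=\sum_{i\le j}\chi_a(h_i)$.

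Split each $h_j$ into its block diagonal and strictly upper parts, and expand the product. Terms with $m$ or more strictly upper factors vanish. Every other term contains at most $m$ stretches of consecutive block diagonal factors. Therefore
$$\|h_{k:1}\|\le C\big(k\max_j\|h_j\|\big)^m\exp\big(2m\max_{a,j}|S_j^a|\big). \tag{8}$$

If $\mu$ is block-orthogonal, (8) applies to the $\hat A_i$ with all $\chi_a=0$. Almost surely $\max_{i\le N}\log\kappa(A_i)=o(N)$, so (7) gives $p=m$. Then $\mathbb E\kappa(A)<\infty$ by the moment assumptions, and $\max_{i\le N}\kappa(A_i)\le N^2$ with high probability. This proves (a).

*Step 2: a subgroup of finite index.* Now assume $p=m$, so that $\|\hat A_{N:1}^{\pm1}\|=e^{o(N)}$ almost surely. Let $\mathcal H$ be the Zariski identity component of $\mathcal G$. It is a normal subgroup of finite index, and its cosets are open in $\mathcal G$.

Let $0=T_0<T_1<\cdots$ be the times $i$ at which $\hat A_{i:1}\in\mathcal H$. These are the return times of a random walk on the finite group $\mathcal G/\mathcal H$, so $T_1$ has exponential tails. The pairs
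$$h_j=\hat A_{T_j:T_{j-1}+1},\qquad \zeta_j=\sum_{T_{j-1}<i\le T_j}\log\kappa(A_i)$$
are i.i.d., and $\log\|h_j^{\pm1}\|\le\zeta_j$. The event $\{T_1\ge i\}$ is independent of $A_i$, so Minkowski's inequality gives $\mathbb E\zeta_1^2<\infty$. In particular, $\max_{j\le N+1}\zeta_j=o(\sqrt N)$ almost surely.

Let $\nu$ be the law of $h_1$. Take any product of matrices from the support of the law of $\hat A$ that lies in $\mathcal H$. Cutting it at its returns to $\mathcal H$ writes it as a product of elements of $\operatorname{supp}\nu$. Hence $\operatorname{supp}\nu$ generates a Zariski dense subsemigroup of $\mathcal H$.

Choose a maximal flag of $\mathcal H$-invariant subspaces, with irreducible quotients $V_a$. A finite union of proper nonzero subspaces of $V_a$ preserved by $\operatorname{supp}\nu$ would be preserved by $\mathcal H$. Being Zariski connected, $\mathcal H$ would fix each maximal subspace in the union, contradicting irreducibility. Also, all Lyapunov exponents of $\nu$ on $V_a$ vanish, because $T_j=O(j)$ almost surely.

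By Furstenberg's theorem and Zariski density, every $h\in\mathcal H$ acts on $V_a$ as $e^{\chi_a(h)}$ times an isometry, where $\chi_a:\mathcal H\to\mathbb R$ is a homomorphism. The number $e^{\chi_a(h)}$ is the modulus of an eigenvalue of $h$. So $|\chi_a(h_j)|\le\zeta_j$, and $S_j^a=\chi_a(h_{j:1})=o(j)$. Thus $S^a_j$ is a random walk with mean zero and finite variance.

*Step 3: one of these walks is nondegenerate.* Suppose every $\chi_a$ vanishes $\nu$-almost surely. The kernel $\{h:\det(h|_{V_a})^2=1\}$ is Zariski closed, so every $\chi_a$ vanishes on all of $\mathcal H$.

Take a maximal flag of $\mathcal G$-invariant subspaces, and let $V$ be one of its quotients. By Clifford's theorem, $V$ is a direct sum of irreducible $\mathcal H$-modules. By the Jordan–Hölder theorem, each is isomorphic to some $V_a$. So $\mathcal H$ acts on $V$ as a bounded group. Since $\mathcal H$ has finite index, $\mathcal G$ does too, and it therefore preserves an inner product on $V$. This makes $\mu$ block-orthogonal.

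Under the hypothesis of (b), some $\chi_{a_0}(h_1)$ therefore has positive variance.

*Step 4: fluctuations.* Let $k(N)=\max\{j:T_j\le N\}$, so that $k(N)/N\to1/\mathbb ET_1$. The matrices $\hat J$ and $h_{k(N):1}$ differ by part of one excursion, so
$$\log\|\hat J\|=\log\|h_{k(N):1}\|+o(\sqrt N).$$
Kolmogorov's maximal inequality, together with (7) and (8), shows that $\log\kappa(J)/\sqrt N$ is tight.

In the other direction, the norm is at least the spectral radius, so
$$\log\kappa(J)\ge S^{a_0}_{k(N)}-o(\sqrt N).$$
By Anscombe's central limit theorem for randomly stopped sums, $S^{a_0}_{k(N)}/\sqrt N$ converges in law to a nondegenerate Gaussian. This Gaussian exceeds any given level with positive probability, which proves (b). ∎
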